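# ADAPTIVE SPEED IN CONNECTIONIST GRADIENT DESCENT: THE OPTIMAL RATE FOR HOMOGENEOUS ERRORS WITH CURVATURE BOUNDED ABOVE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyland's Adaptive Neural Control (ANC) networks perform gradient descent with a time-varying adaptive speed. This paper determines how much can be gained by any other choice of that speed. Consider fixed error functions, in any dimension, that are homogeneous of degree two, have curvature bounded above, and have condition number κ. As κ → ∞, the best worst-case decay rate of the squared weight error is (1+o(1)) ln κ/κ per step. The ANC rule attains only order 1/κ. A rule with a counter and knowledge of the problem constants attains the optimum.

Conversely, for each horizon we construct a single function on which no sequence of nonnegative speeds does better, even if it is chosen with complete knowledge of the function. The negative curvature of this example is not controlled. For homogeneous errors with a given gradient Lipschitz constant, we show that the optimal error after n steps has order 1/(n ln n) among deterministic speed rules that use past values and gradients.

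## 1. Introduction

In the ANC architecture of Hyland [1], each synapse changes its weight by the product of two local signals and one shared scalar, the adaptive speed. The network therefore performs gradient descent, and the speed is the only free part of the learning law. Hyland makes it proportional to the error divided by the squared gradient, with a learning rate constant α. He proves convergence for 0 < α < 2M when the error is "bounded by a homogeneous function of degree M". He gives no rate, but reports that α = M seems best and doubts that α > 2M can help.

We show that his rule can be improved by a logarithmic factor, and that under an upper curvature bound no further improvement is possible. For M = 2, the optimal rate is reached without ever exceeding the speed given by α = M.

The antecedents are as follows. The ANC speed is the relaxed step size of Polyak [2]. For M ≤ 1, Hyland's condition is now called quasar-convexity, and it arises in the identification of linear systems [3]. Methods that combine several directions reduce a smooth quasar-convex error to order 1/n² in n iterations [4,5]. For Polyak's rule, He et al. [6] showed that the orders 1/n and 1/κ are tight.

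On smooth convex functions, Altschuler and Parrilo [7] obtained a polynomial acceleration from step sizes alone. Ma and Chen [8], Ye and Liu [9], and Jeong and Hong [10] proved lower bounds, culminating in the optimality of that rate. Those bounds concern schedules fixed before the function is chosen, and adaptive steps can evade them [11]. In our main lower bound the function is chosen first. It therefore covers adaptive rules, randomized rules and line searches together, and it identifies the leading constant.

Two ideas used below come from elsewhere. Interlacing short gradient steps with Polyak steps is due to Davis, Drusvyatskiy and Jiang [12]; see also [13]. Revealing one new orthogonal direction at a time is the classical device of Nemirovsky and Yudin [14].

## 2. Problem Description

We consider the update

$$W(n+1)=W(n)-\mu(n)\nabla J(W(n)),\qquad \mu(n)\ge 0, \tag{1}$$

with $\|W(0)\|\le R$. The error $J$ is continuously differentiable and does not depend on time. Its minimum value is known. After translation, $J(0)=0$ and $J>0$ elsewhere. Hyland's condition, equation (20) of [1], then reads

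$$W^T\nabla J(W)\ge M J(W). \tag{2}$$

We call $J$ *homogeneous of degree two* if $J(rW)=r^2J(W)$ for $r>0$. Such a function satisfies (2) for every $M\le2$.

A rate requires a bound on curvature. We use

$$J(V)\le J(W)+\nabla J(W)^T(V-W)+\tfrac L2\|V-W\|^2. \tag{3}$$

This holds whenever $\nabla J$ is $L$-Lipschitz, but it restricts only positive curvature. It implies $\|\nabla J\|^2\le 2LJ$ and $J\le\frac L2\|W\|^2$. We say that $J$ has *condition number* κ if, in addition,

$$J(W)\ge \frac{L}{2\kappa}\|W\|^2. \tag{4}$$

From (1) and (2),

$$\|W(n+1)\|^2\le\|W(n)\|^2-2\mu MJ+\mu^2\|\nabla J\|^2. \tag{5}$$

The ANC speed is $\mu=\alpha J/\|\nabla J\|^2$. For α = M, it lowers $\|W\|^2$ by at least

$$\Gamma=\frac{M^2J^2}{\|\nabla J\|^2}\ge\frac{M^2J}{2L}.$$

Hence

$$\min_{j<n}J(W(j))\le \frac{2LR^2}{M^2n}. \tag{6}$$

For each fixed $\alpha\in(0,4)$ and large κ, there are a quadratic and a starting point for which the ANC rule multiplies $\|W\|$ by exactly $(\kappa-1)/(\kappa+1)$ at every step [6, Theorem 3.1].

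## 3. Convergence Properties of a Speed Rule with a Counter

Divide time into phases, each with a threshold $\tau>0$. At the $m$-th step of a phase:

- If $\Gamma\ge\tau m$, take the *long* step $\mu=MJ/\|\nabla J\|^2$ and close the phase.
- Otherwise take the *short* step $\mu=\min\{1/L,\ 2MJ/\|\nabla J\|^2\}$.

The process stops if it reaches $W=0$.

**Theorem 1**

(a) Assume (2) and (3). For a given horizon $n$, put $T=\lceil n/\ln n\rceil$ and $\tau=R^2/(n-T)$. Then, as $n\to\infty$ with $M$ fixed,

$$J(W(n))\le(1+o(1))\frac{2LR^2}{M^2\,n\ln n}. \tag{7}$$

(b) Assume (2) with $M=2$, (3) and (4). Let $0<\varepsilon<1$, $\rho=(1-\varepsilon)\ln\kappa/\kappa$ and $T=\lceil\kappa/\ln^2\kappa\rceil$. In a phase beginning at time $j$, use $\tau=\rho R^2e^{-\rho j}$, and close the phase after $T$ steps at the latest. If $\kappa\ge\kappa_0(\varepsilon)$, then for all $n$,

$$\|W(n)\|^2\le(1+\varepsilon)R^2\exp\Big(-(1-\varepsilon)\frac{n\ln\kappa}{\kappa}\Big). \tag{8}$$

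*Proof:* By (5), no step increases $\|W\|$. A phase closed by a long step at position $m$ lowers $\|W\|^2$ by at least $\tau m$. By (3), a short step lowers $J$ by at least $\mu\|\nabla J\|^2/2$. If $\mu=1/L$, it therefore increases $1/J$ by at least

$$\frac{\|\nabla J\|^2}{2LJ^2}>\frac{M^2}{2L\tau m}. \tag{9}$$

A short step with $\mu<1/L$ can occur only when $M<1$, and it multiplies $J$ by at most $1-M$.

For (a), the closed phases have total length at most $R^2/\tau=n-T$. So the phase open at time $n$ contains at least $T$ short steps. If more than $2M^{-1}\ln n$ of them have $\mu<1/L$, then $J(W(n))\le LR^2/(2n^2)$. Otherwise the sum of $1/m$ over the remaining steps is at least $(1-o(1))\ln n$, and (9) gives (7).

For (b), put $R_j^2=R^2e^{-\rho j}$. We show by induction that $\|W(j)\|^2\le R_j^2$ whenever a phase begins. A phase closed by a long step at position $m$ ends with $\|W\|^2\le(1-\rho m)R_j^2\le R_{j+m}^2$. By (9) and (4), a phase of $T$ short steps ends with

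$$\|W\|^2\le\frac{\kappa\tau}{\ln T}=(1-\varepsilon+o(1))R_j^2\le R_{j+T}^2,$$

since $\rho T\to0$. Within a phase we lose at most the factor $e^{\rho T}\le1+\varepsilon$. □

Thus the counter divides the bound (6) by $\ln n$. When $M=2$, we have $1/L\le 2J/\|\nabla J\|^2$, so the gain comes entirely from sometimes moving more slowly than the ANC rule with α = M.

## 4. An Error Function That Resists Every Adaptive Speed

Our main result is that the exponent in (8) is optimal, including its constant.

**Theorem 2**

Let $0<\varepsilon<1$, $\kappa\ge\kappa_0(\varepsilon)$, $L>0$ and $n\ge1$. In some finite dimension, depending on ε, κ and $n$, there are a point $W(0)\ne0$ and a continuously differentiable $J$, homogeneous of degree two and satisfying (3) and (4), with the following property. For **every** sequence $\mu(0),\dots,\mu(n-1)\ge0$,

$$\|W(j)\|^2\ge(1-\varepsilon)\|W(0)\|^2\exp\Big(-(1+\varepsilon)\frac{j\ln\kappa}{\kappa}\Big),\qquad j\le n. \tag{10}$$

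Taking $\kappa=n\ln n$ and $\|W(0)\|=R$, and using (4), we obtain a function on which all speeds give

$$\min_{j\le n}J(W(j))\ge(1-o(1))\frac{LR^2}{2e\,n\ln n}. \tag{11}$$

So (7) has the optimal order for each fixed $M\le2$. For $M=2$, it is asymptotically within a factor $e$ of the optimum.

The obstruction lies in the form of the update (1). To see this, use a two-sequence method of the kind studied in [5]. Starting from $X_0=V_0=W(0)$, let $Y_j$ minimize $J$ on the segment $[X_j,V_j]$, and set

$$X_{j+1}=Y_j-\frac1L\nabla J(Y_j),\qquad V_{j+1}=V_j-\frac{M(j+1)}{2L}\nabla J(Y_j).$$

Conditions (2) and (3) alone make $\|V_j\|^2+M^2j^2J(X_j)/(2L)$ nonincreasing. Thus that method has error $O(1/n^2)$ on the same class.

We now construct the example. A homogeneous function is determined by its values on the unit sphere, and a gradient half-line projects onto an arc of a great circle. We prescribe values on a tree of such arcs. Along each arc the value first falls by about the amount that (3) forces. It then rises, so that a long step gives back the descent obtained by earlier short steps.

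### Heights and profiles

Fix $0<\delta<1/10$ and put $k=1-\delta$. Let ρ be small, and put $\ell=\ln(1/\rho)$ and $\sigma=\rho\sqrt\ell$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$ with δ fixed, uniformly in all other variables. For $0\le y\le1$, define

$$p(y)=\frac1{y+\sigma}+\frac{\sigma^2}{\rho(y+\sigma)^2},\qquad D(y)=\delta\ell+\int_0^yp,\qquad E(y)=\frac{k^4\rho}{2D(y)}. \tag{12}$$

Put $H(t)=E(\cos^2t)$. A *height* is a number $h=E(y)$ with $0\le y<1$. For each height, define $S(h)$, $\phi\in(0,\pi/2)$ and $a>0$ by

$$S(h)=1-y,\qquad \sin^2\phi=(1-\rho)S(h),\qquad h=H(\phi)+\tfrac k2a^2. \tag{13}$$

The function $S$ is increasing, and $S(H(t))=\sin^2t$.

**Lemma 1**

(a) $h=O(\rho/\ell)$, $a^2=o(h)$, $a=o(\sin\phi\cos\phi)$ and $d(a^2)/dh=o(1)$.

(b) $H''=o(1)$ everywhere, and $H'(\phi)\ge0$. If $t=\phi$ or $H(t)=h$, then $H'(t)=o(a)$.

(c) $2h\tan\phi\le(1+o(1))k^{5/2}a$.

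(d) $2E(1)=k^4\rho/[(1+\delta+o(1))\ell]$.

*Proof:* Appendix A.

The *profile* of the height $h$ is

$$f(s)=H(\phi+s)+\tfrac k2(a-s)_+^2,\qquad 0\le s<\pi-\phi, \tag{14}$$

where $t_+=\max\{t,0\}$. Then $f(0)=h$, and Lemma 1(b) gives

$$f'(s)=-k(a-s)+o(a),\qquad 0\le s\le a. \tag{15}$$

In particular $f\le h$ on $[0,a]$, and every value of $f$ is again a height.

### The tree

A *node* consists of a height $h$ and an orthonormal pair $x,v$, spanning a plane Π. Its *arc* is

$$x(s)=x\cos s+v\sin s,\qquad 0\le s<\pi-\phi,$$

and the *value* of $x(s)$ is $f(s)$. The part $0\le s\le\delta a$ is its *stem*.

At any $s_0\ge\delta a$ on the arc we may attach a *child*, whose quantities carry tildes:

$$\tilde h=f(s_0),\quad \tilde x=x(s_0),\quad \tilde v=c\,x'(s_0)+\sqrt{1-c^2}\,u,\quad c=\frac{f'(s_0)}{\tilde f'(0)}. \tag{16}$$

Here $u$ is a new unit coordinate vector, different for every child and orthogonal to the plane of the root.

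To see that (16) makes sense, put $b=(a-s_0)_+$. If $s_0\le a$, then $\tilde h-h=O(a^2)$, so $\tilde a=(1+o(1))a$ by Lemma 1(a). If $s_0>a$, then $\tilde h=H(\phi+s_0)$. In both cases Lemma 1(b) gives

$$H'(\phi+s_0)=o(\tilde a),\qquad c=b/\tilde a+o(1),\qquad 0\le b/\tilde a\le k+o(1). \tag{17}$$

Hence $1-c^2\ge\delta$ for small ρ.

To each stem point $z=x(s)$ we associate the quadratic form

$$q_z(w)=f(s)\langle w,z\rangle^2+f'(s)\langle w,z\rangle\langle w,x'(s)\rangle+\tfrac12\big(\|w\|^2-\langle w,z\rangle^2\big). \tag{18}$$

The next lemma says that one gradient step, of any length, lowers the product of squared radius and $S$ by at most the factor $1-\rho$.

**Lemma 2**

Let $z=x(s)$ be a stem point and let $\mu\ge0$. Then $z-\mu\nabla q_z(z)=r\,x(s')$ with $r>0$, and

$$r^2S(f(s'))\ge(1-\rho)S(f(s)). \tag{19}$$

Moreover $s\le s'\le\bar s$, where $\bar s<\pi-\phi$ depends only on $h$, and does so continuously.

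*Proof:* We have $\nabla q_z(z)=2f(s)z+f'(s)x'(s)$, with $-f'(s)\ge(k^2-o(1))a$. Define $\beta\in(0,\pi/2)$ by $\tan\beta=-f'(s)/(2f(s))$. Lemma 1(a,c) gives $\phi+s<\pi/2$ and

$$2f(s)\tan(\phi+s)\le(1+o(1))k^{5/2}a.$$

Therefore $\beta>\phi+s$.

The half-line covers the angles $s\le s'<s+\pi-\beta$. Let $\bar s$ be the maximum of $s+\pi-\beta$ over the stem. On the half-line,

$$\frac1r=\cos(s'-s)+\cot\beta\,\sin(s'-s)\le\frac{\sin(\phi+s')}{\sin(\phi+s)}.$$

By (14), $S(f(s'))\ge\sin^2(\phi+s')$. The left side of (19) is thus at least $\sin^2\phi=(1-\rho)S(h)$. Finally, $h\ge f(s)$. □

Different branches of the tree do not interfere with each other.

**Lemma 3**

For small ρ, the following holds in every finite tree. If $z$ is a stem point of any node and $w$ is an arc point of any node, then $q_z(w)$ is at least the value of $w$.

*Proof:* Appendix B.

Consequently, a minimum of finitely many such forms nearly reproduces the prescribed motion.

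**Lemma 4**

Fix a small ρ, a horizon $n$ and $\varepsilon'>0$. There are a nonempty open set $U$ and finitely many distinct forms $Q_i(w)=\frac12w^TA_iw$, at least two in number, with these properties:

(a) The eigenvalues of every $A_i$ lie in $[2kE(1),\,1+2\delta]$.

(b) Suppose $w_0\in U$ and $w_{j+1}=w_j-\mu_jA_{i_j}w_j$, where $\mu_j\ge0$ and $i_j$ minimizes $Q_i(w_j)$. Then

$$\|w_j\|^2\ge(1-\varepsilon')(1-\rho)^j\|w_0\|^2,\qquad j\le n.$$

*Proof:* Appendix C.

The function $\min_iQ_i$ has ridges. Smoothing them creates thin regions at which an informed rule might aim. We overcome this by using the fact that all synapses share one speed. In a sum of many slightly rescaled copies, a sequence of speeds can aim only a small fraction of the copies at ridges.

### Proof of Theorem 2

Put $\rho=(1+\varepsilon/2)\ln\kappa/\kappa$ and $\varepsilon'=\varepsilon/3$, with δ small in terms of ε, and apply Lemma 4. Choose $w_0\in U$ so that the numbers $Q_i(Gw_0)$ are distinct for each product $G$ of at most $n$ of the matrices $A_i$, including the empty product. Since these matrices are invertible, this excludes only finitely many proper quadrics.

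To include unbounded speeds, write $\mu(j)=t_j/(1-t_j)$. For $t\in[0,1]^n$ and $\lambda\in[k,1]$, consider

$$\hat w_0=w_0,\qquad \hat w_{j+1}=\big[(1-t_j)I-t_j\lambda A_{i_j}\big]\hat w_j, \tag{20}$$

where $i_j$ minimizes $Q_i(\hat w_j)$. Call λ *regular for* $t$ if the minimizing index is unique at each of $\hat w_0,\dots,\hat w_n$. These vectors are then nonzero.

For a prescribed index sequence and $i\ne i'$, the quantity $(Q_i-Q_{i'})(\hat w_j)$ is a polynomial in λ of degree at most $2n$. It is not identically zero. Indeed, its lowest-order coefficient is a positive multiple of $(Q_i-Q_{i'})(Gw_0)$, where $G$ is the ordered product of those $A_{i_l}$, $l<j$, for which $t_l=1$. So at most $Z$ values of λ are irregular, with $Z$ independent of $t$. Fix $N\ge Z/\varepsilon'$ distinct numbers $\lambda_1,\dots,\lambda_N\in[k,1]$.

For $\gamma>0$, define

$$J_\gamma=\Big(\sum_iQ_i^{-\gamma}\Big)^{-1/\gamma},\qquad J(w^1,\dots,w^N)=\sum_{l=1}^N\lambda_lJ_\gamma(w^l), \tag{21}$$

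with $J_\gamma(0)=0$, and put $W(0)=(w_0,\dots,w_0)$. These functions are continuously differentiable and homogeneous of degree two. Away from the origin,

$$\nabla J_\gamma(w)=\sum_i(J_\gamma/Q_i)^{\gamma+1}A_iw,$$

and the coefficients sum to at most one. Since $J_\gamma$ is a concave function of the $Q_i$, its Hessian is at most $(1+2\delta)I$. Thus $J$ satisfies (3) with $L=1+2\delta$.

For large γ we also have $J\ge k^3E(1)\|W\|^2$. By Lemma 1(d), condition (4) holds if

$$\kappa\ge(1+2\delta)(1+\delta+o(1))k^{-7}\ell/\rho.$$

This is true for small δ and large κ.

We claim that, for large γ, all speeds give

$$\|W(j)\|^2\ge(1-3\varepsilon')(1-\rho)^j\|W(0)\|^2,\qquad j\le n. \tag{22}$$

Otherwise there are $\gamma\to\infty$ and $t^{(\gamma)}\in[0,1)^n$ violating (22) for a fixed $j$. Passing to a subsequence, let $t^{(\gamma)}\to t$.

Near a point with a unique minimizing index $i$, the gradient $\nabla J_\gamma(w)$ converges uniformly to $A_iw$. Hence, for every $\lambda_l$ that is regular for $t$, induction on $j$ gives

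$$w^l(j)\prod_{i<j}\big(1-t_i^{(\gamma)}\big)\to\hat w_j\ne0.$$

If some $t_i$ with $i<j$ equals one, then $\|w^l(j)\|\to\infty$. Otherwise $w^l(j)$ converges to a point covered by Lemma 4(b). At least $(1-\varepsilon')N$ of the $\lambda_l$ are regular, so

$$\liminf\|W(j)\|^2\ge(1-\varepsilon')^2(1-\rho)^j\|W(0)\|^2.$$

This contradiction proves (22), which implies (10) for large κ. Multiplying $J$ by a constant gives any desired $L$ and merely rescales the speeds. □

## 5. Errors with a Prescribed Gradient Lipschitz Constant

The function (21) has large negative curvature near the smoothed ridges. With curvature bounded on both sides, we obtain the same order as (11) for a narrower class of rules. A *deterministic first-order rule* chooses $\mu(j)\ge0$ as any function of $L$, $R$, $n$ and the past data $W(i)$, $J(W(i))$, $\nabla J(W(i))$, $i\le j$.

**Theorem 3**

There is an absolute constant $c_1>0$ such that the following holds for all large $n$. For every deterministic first-order rule on $\mathbf R^{n+2}$ and every $W(0)$ of norm $R$, there is a $J$, homogeneous of degree two, positive away from the origin and with $L$-Lipschitz gradient, for which

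$$\min_{j\le n}J(W(j))\ge \frac{c_1LR^2}{n\ln n}. \tag{23}$$

*Proof:* Appendix D.

The rule of Theorem 1(a) is of this type, so the order in (23) is exact.

## 6. Conclusion

For fixed errors that are homogeneous of degree two and have curvature bounded above, the best worst-case decay rate available from the adaptive speed is (1+o(1)) ln κ/κ. A counter and two kinds of step attain it. Learning rates above 2M, randomization and complete knowledge of the error cannot improve its leading term.

We have not shown that the examples are error functions of particular Toeplitz networks. They show what can follow from Hyland's hypothesis together with (3) and (4). It remains open whether Theorem 2 holds, up to a constant in the exponent, when $\nabla J$ is required to be $L$-Lipschitz.

## Appendix A

### Proof of Lemma 1

Direct calculation from (12) gives

$$\frac1{y+\rho}\le p\le\frac2\rho,\qquad (y+\sigma)p\le1+\sqrt\ell,\qquad |p'|\le\frac{2p}{y+\sigma},\qquad \int_0^1p=(1+o(1))\ell.$$

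The first inequality uses $\rho(y+\sigma)\le\sigma(y+\rho)$. These relations prove (d) and $h=O(\rho/\ell)$. They also give

$$|E'|=\frac{k^4\rho p}{2D^2}=O(\ell^{-2}),\qquad |E''|\le\frac{3|E'|}{y+\sigma}. \tag{A.1}$$

Therefore $H''(t)=-2\cos2t\,E'+\sin^22t\,E''=O(\ell^{-2})$.

Put $y^+=\cos^2\phi=y+\rho(1-y)$. Since $\rho=o(\sigma)$, (A.1) shows that $E'$ varies by a factor $1+o(1)$ on $[y,y^+]$. Thus

$$ka^2=(2+o(1))\rho(1-y)|E'(y)|=(4+o(1))k^{-4}h^2(1-y)p(y). \tag{A.2}$$

It follows that $a^2/h=O(1/\ell)$. It also follows that $a^2=O(\rho(1-y)/\ell^2)$, whereas $\sin^2\phi\cos^2\phi\ge\rho(1-\rho)(1-y)$. Differentiating (13) gives

$$\frac k2\frac{d(a^2)}{dh}=1-(1-\rho)\frac{E'(y^+)}{E'(y)}=o(1).$$

This completes (a).

We have $H'(t)=-\sin2t\,E'(\cos^2t)$, so $H'(\phi)\ge0$. If $\xi=\cos^2t$ equals $y$ or $y^+$, then (A.2) gives

$$H'(t)^2/a^2=O(\xi|E'(\xi)|/\rho)=O(\xi p(\xi)/\ell^2)=o(1).$$

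This completes (b). Finally, $\tan^2\phi\le(1-y)/(y+\rho)\le(1-y)p(y)$, and (A.2) gives (c). □

## Appendix B

### Proof of Lemma 3

We prove three inequalities involving at most two adjacent nodes and then propagate them through the tree.

Put $K=20/\delta$. By Lemma 1(a), $Ka=o(\phi)$. Define π-periodic functions $f^+$ and $f^-$ that equal $f$ on $[0,\pi-\phi)$ and equal $H(\phi+s)$ on $[-\phi,-Ka)$. On $[-Ka,0)$, put

$$f^+(s)=H(\phi+s)+\tfrac k2(a-s)^2,\qquad f^-(s)=H(\phi+s)+\tfrac k2a^2.$$

Then $0<f^-\le f^+=O(\rho)$. Let $P$ be the orthogonal projection onto Π. If $Pw=r(x\cos s+v\sin s)$, put

$$F^\pm(w)=r^2f^\pm(s)+\tfrac12\|w-Pw\|^2.$$

For a node, one of its stem points $z$, and one of its children, we claim:

$$\text{(i) } q_z\ge F^+\text{ everywhere};\qquad \text{(ii) }\tilde F^+\ge F^+\text{ on }\Pi;\qquad \text{(iii) }F^-\ge\tilde F^-\text{ on }\tilde\Pi.$$

**Expansions.** Put $B_b(t)=\frac k2[t^2-(t-b)_+^2]$. For $s_0$ on the arc, $b=(a-s_0)_+$ and $|t|\le\rho^{1/4}$, we have

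$$f^+(s_0+t)\le f(s_0)+f'(s_0)t+B_b(t)+o(t^2), \tag{B.1}$$

$$f^-(s_0+t)\ge f(s_0)+f'(s_0)t+B_b(t)-o(t^2)\qquad(t\ge0). \tag{B.2}$$

These follow from $H''=o(1)$ and the identity $\frac k2(b-t)_+^2=\frac k2b^2-kbt+B_b(t)$. The next periodic copy of the quadratic part is nonnegative, has size $O(a^2)$, and lies at distance at least $\phi-Ka\gg a$. It therefore contributes only $o(t^2)$.

If $s_0\ge\delta a$ and $t<0$, we also have

$$f^-(s_0+t)\ge f(s_0)+\min\{f'(s_0)t,0\}-t^2/K^2. \tag{B.3}$$

For $s_0+t\ge0$, this follows from convexity of $(a-s)_+^2$. Otherwise $|t|>s_0\ge\delta a$, so $H'(\phi+s_0)=o(|t|)$ and the $H$ term changes by $o(t^2)$. The other term does not decrease unless $s_0+t<-Ka$. In that case it decreases by at most $a^2/2\le t^2/(2K^2)$.

For the child,

$$\tilde f^+(t)=\tilde h+\tilde f'(0)t+B_{\tilde a}(t)+o(t^2)\qquad(-K\tilde a\le t\le\rho^{1/4}). \tag{B.4}$$

The same expansion holds for $\tilde f^-$ when $t\ge0$.

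**Proof of (i).** Both sides have the same term orthogonal to Π, and both are even and homogeneous. So it suffices to compare them at $x(s+t)$ with $|t|\le\pi/2$, where $z=x(s)$. There

$$q_z=f(s)\cos^2t+f'(s)\sin t\cos t+\tfrac12\sin^2t.$$

For $|t|>\rho^{1/4}$, the last term dominates the other two terms and $f^+$. For smaller $|t|$, use (B.1) and $k<1$.

**Reduction of (ii) and (iii).** Take a unit vector in either plane, at angle $t$ from $\tilde x$, with $|t|\le\pi/2$. Its squared distance from the other plane is $(1-c^2)\sin^2t$. Since $1-c^2\ge\delta$, both claims hold for $|t|>\rho^{1/4}$.

For smaller $|t|$, its projection has angle $t_c=\arctan(c\tan t)=ct+O(|t|^3)$. It suffices to bound each of

$$\Delta^+=f^+(s_0+t)-\tilde f^+(t_c),\qquad \Delta^-=\tilde f^-(t)-f^-(s_0+t_c)$$

above by

$$\big[\tfrac12(1-c^2)-\delta^2/8\big]t^2. \tag{B.5}$$

In particular, either $\frac k2(1-c^2)t^2+o(t^2)$ or $2t^2/K^2$ is a sufficient bound. Put $c_0=b/\tilde a\in[0,1)$, so that $t_c=c_0t+o(|t|)$ by (17).

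**Proof of (ii).** Suppose first that $t_c\ge-K\tilde a$. By (16), the linear terms in (B.1) and (B.4) cancel up to $o(t^2)$. Since $(c_0t-\tilde a)_+\le(t-b)_+$,

$$\Delta^+\le B_b(t)-B_{\tilde a}(c_0t)+o(t^2)\le\tfrac k2(1-c^2)t^2+o(t^2).$$

Now suppose that $t_c<-K\tilde a$. Then $|t|>K\tilde a$, and

$$\tilde f^+(t_c)\ge H(\tilde\phi+t_c)\ge\tilde h-t^2/K^2.$$

If $c^2\le\delta/2$, then (B.1) and $|f'(s_0)|\le\tilde a$ give $\Delta^+\le(k/2+2/K)t^2$, which is below (B.5).

If $c^2>\delta/2$, then (17) gives $0<c\le k+o(1)$ and $s_0<a$, so $\tilde a=(1+o(1))a$. Since $K/k>K+20$, we obtain $t<-(K+1)a$. Hence

$$f^+(s_0+t)=H(\phi+s_0+t)\le\tilde h+o(t^2),$$

and $\Delta^+\le2t^2/K^2$.

**Proof of (iii).** Suppose that $t\ge0$. Since $\tilde f'(0)<0$,

$$f'(s_0)t_c=c^2\tilde f'(0)t+o(t^2)\ge\tilde f'(0)t+o(t^2).$$

If $c\ge0$, use (B.2), (B.4) and $B_b(c_0t)=c_0^2B_{\tilde a}(t)$ to obtain $\Delta^-\le\frac k2(1-c^2)t^2+o(t^2)$. If $c<0$, then $c=o(1)$ by (17), and (B.3) gives the same bound.

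Suppose that $t<0$. Since $H'(\tilde\phi)\ge0$,

$$\tilde f^-(t)\le H(\tilde\phi+t)+\tfrac k2\tilde a^2\le\tilde h+o(t^2).$$

Now $f'(s_0)t_c\ge0$, so (B.2) or (B.3) gives $f^-(s_0+t_c)\ge\tilde h-t^2/K^2$. Thus $\Delta^-\le2t^2/K^2$.

**Propagation.** Follow the tree from the node of $z$ up to its last common ancestor with the node of $w$, and then down to the node of $w$.

On an upward edge, $w$ is orthogonal to the child's new vector $u$. So $w-Pw$ is orthogonal to both planes, and (ii) gives

$$\tilde F^+(w)=\tilde F^+(Pw)+\tfrac12\|w-Pw\|^2\ge F^+(w).$$

At the common ancestor, $F^+(w)\ge F^-(w)$.

On a downward edge, $w-\tilde Pw$ is a combination of the new vectors of later descendants. It is again orthogonal to both planes, and (iii) gives

$$F^-(w)=F^-(\tilde Pw)+\tfrac12\|w-\tilde Pw\|^2\ge\tilde F^-(w).$$

At the last node, $F^-(w)$ is the value of $w$. Together with (i), this proves the lemma. □

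## Appendix C

### Proof of Lemma 4

Give the root the height $E(0)$. On each node choose a finite η-net of $[0,\bar s]$ containing 0. Attach a child at every net point $s\ge\delta a$, continuing through generation $n$. For every net point $z$ on a stem, put

$$Q_z(w)=q_z(w)+\tfrac\delta2\big(\|w\|^2-\langle w,z\rangle^2\big),$$

and discard duplicate forms. In a suitable orthonormal basis, the matrix $A_z$ is

$$\begin{pmatrix}2f(s)&f'(s)\\ f'(s)&1+\delta\end{pmatrix}\oplus(1+\delta)I.$$

Since $f'(s)^2=o(f(s))$, this proves (a).

From now on ρ and $n$ are fixed, and $o(1)$ refers to $\eta\to0$, uniformly in the speeds. By continuity of $\bar s$ and induction on the generation, all values on the subarcs $[0,\bar s]$ lie in a compact set of heights independent of η. Consequently $S$, the slopes $|f'|$ on stems, and $\sin s_0$ at attachment points are bounded away from zero.

Let $U$ be the ball of radius η about the root's point $x$. We show by induction that, for $j\le n$, there is a point $y_j$ on such a subarc, of generation at most $j$ and value $h_j$, with

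$$\frac{w_j}{\|w_j\|}=\pm y_j+o(1),\qquad \|w_j\|^2S(h_j)\ge(1-o(1))(1-\rho)^j\|w_0\|^2. \tag{C.1}$$

This holds for $j=0$ because $S(E(0))=1$.

Let $j<n$, and let $Q_z$ be minimal at $w_j$. Some form is based within η of $y_j$, on the same stem or at the start of a child, and its value at $y_j$ is $h_j+o(1)$. Hence $Q_z(y_j)\le h_j+o(1)$. On the other hand, Lemma 3 gives

$$Q_z(y_j)\ge h_j+\tfrac\delta2\big(1-\langle y_j,z\rangle^2\big).$$

Therefore $z=\pm y_j+o(1)$, and the value $Q_z(z)$ of $z$ is $h_j+o(1)$.

The node of $z=x(s)$ has generation at most $j+1$. Otherwise its new vector $u$ and its parent's new vector $u'$ would both be orthogonal to $y_j$. The inequality $\langle z,u\rangle\ge\sqrt\delta\sin s$ would force $s=o(1)$. But then $\langle z,u'\rangle\ge\sqrt\delta\sin s_0-o(1)$, where $s_0$ is the node's attachment point. This is bounded away from zero, a contradiction.

Finally, the norm of $(I-\mu A_z)z$ is at least a fixed positive multiple of $1+\mu$, while $\|I-\mu A_z\|\le2(1+\mu)$. So replacing $w_j/\|w_j\|$ by $\pm z$ changes the next iterate by a relative error $o(1)$. Since $A_zz=\nabla q_z(z)$, Lemma 2 gives (C.1) for $j+1$. As $S\le1$, statement (b) follows for small η. □

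## Appendix D

### Proof of Theorem 3

Take $\delta=1/20$ and $\rho=1/(2n+2)$. We first generate answers to the rule and then interpolate them.

**The answers.** Put $x_j=W(j)/\|W(j)\|$. Maintain a height $h_j$, with associated $a_j$ and $\phi_j$, and a unit vector $v_j\perp x_j$. Start from $h_0=E(0)$. Report

$$J=\|W(j)\|^2h_j,\qquad \nabla J=\|W(j)\|(2h_jx_j+g_j),\qquad g_j=-a_jv_j.$$

The chosen speed moves $x_j$ through an angle $s$ toward $v_j$. By Lemma 1(c) and the calculation in Lemma 2,

$$s<\pi-\phi_j,\qquad \|W(j+1)\|\sin(\phi_j+s)\ge\|W(j)\|\sin\phi_j.$$

There are two responses:

- If $s<a_j/4$, continue on the same great circle and let the height follow $dh/ds=-a(h)$.
- Otherwise make a *turn*: put $h_{j+1}=H(\min\{\phi_j+s,\pi/2\})$ and choose $v_{j+1}$ orthogonal to all previous vectors.

In both cases $h_{j+1}\ge\max\{H(\phi_j),H(\phi_j+s)\}$. In the first case, this holds because the height falls by at most $(1+o(1))a_j^2/4$, while both terms in the maximum equal $h_j-(k/2+o(1))a_j^2$.

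Thus each of $S(h_j)$ and $\|W(j)\|^2S(h_j)$ loses at most the factor $1-\rho$ per step. For $j\le n$, it follows that

$$\|W(j)\|^2\ge R^2/2,\qquad \phi_j\ge\pi/4. \tag{D.1}$$

**Compatibility.** We claim that, with $d=\|x_i-x_j\|$ and an absolute constant $C$,

$$\|g_i-g_j\|\le Cd,\qquad |h_j-h_i-\langle g_i,x_j-x_i\rangle|\le Cd^2. \tag{D.2}$$

It suffices to treat $i<j$. By (A.2) and the Cauchy–Schwarz inequality, a stretch without turns has length at most

$$\int_0^{1/2}\frac{|E'|}{a}\,dy=O\Big(\int_0^{1/2}\sqrt{|E'|/\rho}\,dy\Big)=O(\ell^{-1/2}).$$

Along it, $dh/ds=-a$ and $da/ds=o(1)$. This proves (D.2) when there is no turn between $i$ and $j$.

Otherwise cut the path after each step that causes a turn. The resulting arcs have lengths $l_1,\dots,l_m\le4\pi/5$, and each arc after the first starts in a new orthogonal direction. Hence $\langle x_i,x_j\rangle=\prod\cos l_\nu$, and

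$$\min\Big\{1,\sum l_\nu^2\Big\}=O(d^2).$$

A step of length $s$ that causes a turn has $a\le4s$ and changes the height by $O(s^2)$. By Lemma 1(a), the new $a$ is also $O(s)$. Therefore $a=O(l_\nu)$ on each arc except possibly the last, where $a=O(l_{m-1}+l_m)$. Summing the changes of height gives

$$a_i^2+a_j^2+|h_i-h_j|=O\Big(\sum l_\nu^2\Big).$$

The left side is also $O(1)$, so it is $O(d^2)$. This proves (D.2).

**Interpolation.** We use the following extension theorem [15, Section 1 and Theorem 3.4]. If data satisfy (D.2), then for a sufficiently large absolute multiple $C'$ of $C$, the function

$$g=\operatorname{conv}\Big(\min_j\big[h_j+\langle g_j,\cdot-x_j\rangle+\tfrac{C'}2\|\cdot-x_j\|^2\big]+\tfrac{C'}2\|\cdot\|^2\Big)-\tfrac{C'}2\|\cdot\|^2$$

has $C'$-Lipschitz gradient, with $g(x_j)=h_j$ and $\nabla g(x_j)=g_j$. Here conv denotes the convex envelope.

Each bracket is at least $h_j-a_j^2/(2C')\ge E(1)/2$, so $g\ge E(1)/2$. Both $g$ and $\nabla g$ are bounded on the unit sphere by absolute constants. Hence

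$$J(W)=\|W\|^2g(W/\|W\|)$$

is homogeneous of degree two, is positive away from the origin, and has $C''$-Lipschitz gradient for an absolute constant $C''$. It reproduces all the answers.

Since $C''$ is known in advance, we may multiply every answer by $L/C''$ from the start. Then (D.1) and Lemma 1(d) give

$$J(W(j))\ge\frac{LR^2E(1)}{2C''}\ge\frac{c_1LR^2}{n\ln n},\qquad j\le n.\qquad\square$$
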